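# Robustness to Annotation Error via Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be protected against shifts in an unmeasured variable by training it against shifts in a human annotation of that variable. Srivastava, Hashimoto and Liang (2020) bound the cost of this substitution by a relative error, due to metric distortion, plus an additive Wasserstein error. We give an elementary proof of their bound, with the same constants. We clip the adversary's weights to an interval and compare two squared errors. The argument uses no optimal adversary, duality theorem or compactness. It also removes an assumption on second moments that appears in the original proof but not in the original statement.

## 1 Introduction

The variables that shift between training and deployment are often missing from the training data. Distributionally robust optimization over unmeasured variables (UV-DRO) [7] fills them in with human annotations. Its main guarantee, Proposition 2 of [7], says that little is lost if Lipschitz maps approximately carry the true variable $c$ to the annotation $\bar c$ and back.

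Consider digits that have been rotated by an unrecorded angle $c$, and let $\bar c$ be an annotator's description of the image. An adversary who reweights examples by their description can be imitated by one who sees only the angle: translate the angle into a description and use its weight. The difficulty is that UV-DRO gives each adversary an $L_2$ budget. The imitation can exceed this budget by any amount, because a Wasserstein-1 error does not control second moments. The proof in [7] deals with this by an additional assumption. Is there a short argument from the Lipschitz property alone?

Our approach is to *view the weights as a least-squares prediction of the rescaled loss*. Clipping a prediction to the range of its target never increases the squared error, and it makes that error Lipschitz. A single Wasserstein comparison of squared errors then controls the adversary's payoff and budget together.

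## 2 Problem Statement

Let $(x,y)$ be a training example. The true variable $c\in\mathcal C$ and the annotation $\bar c\in\bar{\mathcal C}$ are drawn from conditional distributions given $(x,y)$. All spaces are Polish, and pairs $(x,c)$ carry the metric $\|x-x'\|+d(c,c')$. A model $\theta$ has loss $\ell=\ell(\theta;(x,y))\in[0,M]$. Fix $\alpha\in(0,1]$ and $L>0$.

**Robust Risks.** Let $\mathcal H_L$ be the set of $L$-Lipschitz functions $h\ge0$ with $\mathbb E[h(x,c)^2]\le1$. The UV-DRO risk is

$$
R_L(\theta):=\inf_\eta\sup_{h\in\mathcal H_L}J(h,\eta),
\qquad
J(h,\eta):=\eta+\frac1\alpha\,\mathbb E\big[h(x,c)(\ell-\eta)\big].
\tag{1}
$$

Define $\bar{\mathcal H}_L$ and $\bar R_L$ in the same way, with $\bar c$ in place of $c$.

By the tower property, (1) is the risk of [7, Section 3]. Requiring $h>0$ and $\mathbb E h^2<1$ gives the same supremum, since $h$ can be replaced by $(1-\varepsilon)h+\varepsilon/2$. The cutoff $\eta$ may range over $\mathbb R$, as in the population objective of [7], or over $[0,\infty)$, as in its estimator. Everything below holds under either convention.

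**Alignment Errors.** For maps $f:\mathcal C\to\bar{\mathcal C}$ and $g:\bar{\mathcal C}\to\mathcal C$, set

$$
A_f:=\mathbb E\,W_1\big(\bar c\,|\,xy,\ f(c)\,|\,xy\big),
\qquad
A_g:=\mathbb E\,W_1\big(c\,|\,xy,\ g(\bar c)\,|\,xy\big).
$$

Here $W_1$ is the infimum of the expected distance over all couplings of the two conditional laws.

We need only one property of $W_1$. If $\phi(x,y,t)$ is bounded, measurable and $\Lambda$-Lipschitz in $t\in\bar{\mathcal C}$, then

$$
\mathbb E\,\phi(x,y,f(c))\le\mathbb E\,\phi(x,y,\bar c)+\Lambda A_f.
\tag{2}
$$

To see this, fix $(x,y)$ and integrate the Lipschitz inequality against a coupling. Then take the infimum over couplings and average over $(x,y)$.

## 3 Approximation with Clipping

We can now state the guarantee of Srivastava, Hashimoto and Liang.

**Proposition 1** ([7, Proposition 2]). *Suppose $f$ is $K_f$-Lipschitz and $g$ is $K_g$-Lipschitz, where $K_f,K_g\ge1$. Then every minimizer $\bar\theta^*$ of $\bar R_L$ satisfies*

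$$
R_L(\bar\theta^*)-\inf_\theta R_L(\theta)
\le(K_fK_g-1)\inf_\theta R_L(\theta)+\frac{LM}{\alpha}\,(A_fK_g+A_g).
$$

The complete proof is in Appendix A. It obtains the two errors separately, through

$$
\bar R_L\le R_{K_fL}+\frac{LM}{\alpha}A_f
\qquad\text{and}\qquad
R_{K_fL}\le K_fR_L.
$$

The first inequality exchanges the annotation for the true variable, by clipping the weights. The second restores the Lipschitz constant $L$, by averaging the weights with a constant.

**Normalizing the Constants.** The convention $K_f,K_g\ge1$ is implicit in [7]: the hypothesis in its appendix forces it when applied to constant weights. It cannot be omitted. Appendix B shows that the bound is false if either constant is allowed to be less than one.

## 4 Related Works and Discussion

The variational risk (1) comes from Duchi, Hashimoto and Namkoong [2]. The only earlier proof of Proposition 1 that we know of is in the appendix of [7]. From it we take the ideas of pulling weights back along $f$, paying for the change in $W_1$, and chaining two one-sided comparisons.

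That argument is also brief, but it establishes a conditional statement. It assumes that

$$
\bar h(x,f(c))/K_f\in\mathcal H_L\quad\text{for every }\bar h\in\bar{\mathcal H}_L,
\tag{3}
$$

and likewise for $g$. It then selects a maximizing weight and tracks the change in its conditional mean through the risk. The $L_2$ part of (3) does not follow from Lipschitz continuity, even when $f$ is the identity (Appendix B). The calculation is also written with $h\ell-\eta$ in place of $h(\ell-\eta)$, so it does not treat the interaction between the weight and the cutoff. Our proof works directly with (1), for an arbitrary weight and cutoff. It covers the conditional statement as well, because it uses only that $K_f\ge1$ and that pullbacks are $K_fL$-Lipschitz, and (3) implies both.

Our tools are standard. Clipping predictions is a familiar device in the analysis of support vector machines [1, 4, 5], and Wasserstein comparisons of risks such as (2) are common in optimal transport and domain adaptation [3, 6]. The scale $s$ in our proof plays the role of a reciprocal Lagrange multiplier for the $L_2$ constraint. Our contribution is to apply clipping to the adversary's weights, with the interval chosen so that the budget term cancels.

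**Discussion.** The guarantee for UV-DRO requires no relation between the second moments of $c$ and $\bar c$. A rare, large annotation error may produce a very large weight. With bounded losses, that weight can be clipped without increasing the constant in the bound.

## Appendix A: Distortion Proof

We first compare the two risks of a fixed model.

**Proposition 2.** *If $f$ is $K$-Lipschitz with $K\ge1$, then for every $\theta$,*

$$
\bar R_L(\theta)\le KR_L(\theta)+\frac{LM}{\alpha}A_f.
$$

*Proof.* **Clipping.** Fix $\eta$ and $\bar h\in\bar{\mathcal H}_L$, and write $z=\ell-\eta$. We claim that

$$
\mathbb E[z\,\bar h(x,\bar c)]\le\sup_{h\in\mathcal H_{KL}}\mathbb E[z\,h(x,c)]+LMA_f.
\tag{4}
$$

If $\eta>M$, the left side is at most zero and $h=0$ suffices. Otherwise, for $s>0$, let $\pi_s$ send each real number to the nearest point of $[-s\eta,\ s(M-\eta)]$, and put

$$
h_s(x,c):=\pi_s\big(\bar h(x,f(c))\big).
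$$

This function is nonnegative and $KL$-Lipschitz.

The interval contains $sz$ and has length $sM$. Hence $u\mapsto(sz-\pi_s(u))^2$ is $2sM$-Lipschitz and is at most $(sz-u)^2$. Applying (2) to $\phi=(sz-\pi_s(\bar h(x,t)))^2$ gives

$$
\mathbb E\big(sz-h_s(x,c)\big)^2\le\mathbb E\big(sz-\bar h(x,\bar c)\big)^2+2sLMA_f.
$$

Expand both squares, use $\mathbb E\bar h^2\le1$, and divide by $2s$:

$$
\mathbb E[z\bar h]\le\mathbb E[zh_s]+LMA_f+\frac{1-\mathbb Eh_s^2}{2s}.
\tag{5}
$$

By bounded convergence, $\mathbb Eh_s^2$ is continuous in $s$ and tends to $0$ as $s\to0$. If it equals $1$ for some $s$, then $h_s\in\mathcal H_{KL}$ and (5) gives (4). If not, it stays below $1$, so every $h_s$ lies in $\mathcal H_{KL}$ and (4) follows on letting $s\to\infty$.

Taking the supremum over $\bar h$ in (4) and substituting into (1), we obtain

$$
\bar R_L(\theta)\le R_{KL}(\theta)+\frac{LM}{\alpha}A_f.
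$$

**Averaging.** Given $h\in\mathcal H_{KL}$, let $h'=h/K+(1-1/K)\alpha$. This function is nonnegative and $L$-Lipschitz, and its $L_2$ norm is at most $1$ by convexity. So $h'\in\mathcal H_L$. Since $J$ is affine in $h$ and $J(\alpha,\eta)=\mathbb E\ell$,

$$
KJ(h',\eta)=J(h,\eta)+(K-1)\,\mathbb E\ell\ge J(h,\eta)
$$

for every $\eta$. Therefore $R_{KL}(\theta)\le KR_L(\theta)$. ∎

The bound for the minimizer now follows as in [7].

*Proof of Proposition 1.* Apply Proposition 2 to $g$, with the roles of $c$ and $\bar c$ exchanged. Then use the optimality of $\bar\theta^*$, and apply Proposition 2 to $f$. For every $\theta$,

$$
\begin{aligned}
R_L(\bar\theta^*)
&\le K_g\bar R_L(\bar\theta^*)+\frac{LM}{\alpha}A_g
\le K_g\bar R_L(\theta)+\frac{LM}{\alpha}A_g\\
&\le K_fK_gR_L(\theta)+\frac{LM}{\alpha}(A_fK_g+A_g).
\end{aligned}
$$

Take the infimum over $\theta$ and subtract $\inf_\theta R_L(\theta)$. This number lies in $[0,M]$, as the choices $h=\alpha$ and $\eta=M$ in (1) show. ∎

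## Appendix B: Effect of the Hypotheses

These two examples are not used in the proof. In both, $x$ is constant, $\mathcal C=\bar{\mathcal C}=\mathbb R$ and $L=1$.

**Lipschitz Maps Need Not Satisfy (3).** Let $f$ and $g$ be the identity and let $\bar c=0$. Let $c=n$ with probability $n^{-3/2}$, and $c=0$ otherwise. The weight $\bar h(t)=\frac12+|t|$ belongs to $\bar{\mathcal H}_1$, but $\mathbb E\,\bar h(c)^2\ge n^{1/2}$. Thus (3) requires $K_f\ge n^{1/4}$, which diverges as $n\to\infty$.

In contrast, Proposition 1 applies with $K_f=K_g=1$ and $A_f=A_g=n^{-1/2}$. It bounds the excess risk by $2M/(\alpha\sqrt n)$.

**Both Constants Must Be at Least One.** Let $\alpha=\frac12$ and let $y$ be uniform on $\{0,1\}$. Consider two models: $\theta_1$ has loss $1+y$, and $\theta_2$ has constant loss $15/8$. When the unmeasured variable is $\delta y$ with $0<\delta\le1$, their risks are as follows.

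- The risk of $\theta_1$ is $(3+\delta)/2$. For the upper bound, $J(h,\frac32)=\frac32+\frac12(h(\delta)-h(0))\le(3+\delta)/2$. For the lower bound, the admissible weight $h(t)=(1-\delta)/2+|t|$ has $J(h,\eta)=(3+\delta)/2$ for every $\eta$.
- The risk of $\theta_2$ is $15/8$, by the choices $\eta=15/8$ and $h=\alpha$.

So $\theta_1$ is better by $1/8$ when $\delta=\frac12$, and $\theta_2$ is better by $1/8$ when $\delta=1$.

Now take $(c,\bar c)=(y,\,y/2)$ or $(y/2,\,y)$. In either case $\bar\theta^*$ has excess risk $1/8$. Halving and doubling align the two variables exactly, with $A_f=A_g=0$ and $(K_f,K_g)=(\frac12,2)$ or $(2,\frac12)$. If either pair of constants were allowed, the bound would assert zero excess risk.
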